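# OPTIMAL SMOOTHNESS OF HIGHER ORDER POLYNOMIAL KERNELS

Claude

*Autonomous unpublished manuscript*

The polynomial kernels of Müller (1984) have an order $2r$ and a smoothness index $s$, and they approach the higher order Gaussian kernels as $s$ diverges. We ask how smooth the kernel should be when its order and bandwidth minimize exact mean integrated squared error (MISE). For the normal density, the log ratio of the MISE to that of the best of all kernels is asymptotically $\kappa/(2\ln n)$. We find that $\kappa$ equals 1 for the Dirichlet kernel, 0.4833 for every fixed $s$, 0.0104 for the Gaussian kernels, and 0.0059 when $s$ is optimized. The best smoothness is finite but unbounded: $s\sim3.14\ln n$, with $2r\sim2.09(\ln n)^{3/2}$.

The same results hold for every mixture-normal density outside a set of sample sizes of logarithmic density zero. They extend to several other classes of smooth densities.

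## 1. INTRODUCTION

This paper studies the smoothness of the kernel in univariate density estimation. Müller (1984) introduced polynomial kernels $M_{2r,s}$ of order $2r$ and smoothness $s$. Granovsky and Müller (1991) showed that their limits as $s\to\infty$ are the Gaussian kernels $G_{2r}$ of Wand and Schucany (1990).

Building on Marron and Wand (1992), Hansen (2005) computed the exact MISE of these kernels for mixture-normal densities and $2r\le20$. In his calculations the Gaussian kernels did best in small samples, small $s$ did best in very large samples, and little was gained beyond $s=8$. The trapezoid kernel of Politis and Romano (1999) usually outperformed the Dirichlet kernel. He also proved that both $M_{2r,s}$ and $G_{2r}$ approach the Dirichlet kernel as $r\to\infty$, which might suggest that $s$ is irrelevant once the order is unrestricted.

We ask which $s$ is best when the order is optimized along with the bandwidth. Existing theory does not appear to address this question. Watson and Leadbetter (1963) found the best kernel for a given density and sample size. Davis (1977) showed that the Dirichlet kernel matches it to first order when the characteristic function decays exponentially, so first-order calculations cannot rank the families above. Hall and Marron (1988) studied the choice of order in a different family, and Cline (1990) showed that no fixed kernel is fully efficient under algebraic decay. Glad, Hjort, and Ushakov (2007) showed that the Dirichlet kernel beats the trapezoid kernel under sufficiently fast algebraic decay. For distribution functions, Oryshchenko (2018) numerically compared the best Gaussian order with the unrestricted optimum.

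We obtain the second-order term, with optimization over all orders, smoothness indices, and bandwidths. Every fixed $s$ removes about 52% of the excess MISE of the Dirichlet kernel, using an order proportional to $(\ln n)^{3/2}$. The Gaussian kernels remove 99%, using an order proportional to $(\ln n)^2$. Polynomial kernels with $s$ proportional to $\ln n$ do strictly better than both.

Two qualifications are needed. First, the tuning parameters are the infeasible optimal ones, as in the exact MISE studies cited above. Second, the limits are approached on a logarithmic scale, so the formulas for $r$ and $s$ should not be read as small-sample rules.

Section 2 sets out notation. Section 3 finds the limiting shape of the kernel characteristic functions, and Section 4 the limiting MISE. Section 5 solves for the optimal smoothness and order, and Section 6 concludes. The Appendix contains all proofs.

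## 2. NOTATION

Let $\tilde g(t)=\int e^{itx}g(x)\,dx$ and $R(g)=\int g^2$. For a square integrable density $f$, set $u(t)=|\tilde f(t)|^2$. The estimator with symmetric kernel $K$, bandwidth $h$, and $n\ge2$ independent observations satisfies

$$\pi n\,MISE_n(h,K)=\int_0^\infty\left[nu(t)(1-\tilde K(ht))^2+(1-u(t))\tilde K(ht)^2\right]dt.\tag{1}$$

The integrand is smallest when $\tilde K(ht)$ equals $W_n=nu/(1+(n-1)u)$, the Watson–Leadbetter solution. Writing $MISE_n^0$ for the minimum,

$$\pi n\,MISE_n^0=\int_0^\infty(1-u)W_n\,dt,$$

$$\pi n\left(MISE_n(h,K)-MISE_n^0\right)=\int_0^\infty(1+(n-1)u)\left(\tilde K(ht)-W_n\right)^2dt.\tag{2}$$

We use Hansen's logarithmic regret, with this unrestricted benchmark:

$$\operatorname{Regret}_n(h,K)=\ln\left(MISE_n(h,K)/MISE_n^0\right).$$

The regret of a class of kernels is the infimum over the class and over $h>0$.

For integers $r\ge1$ and $s\ge0$, put $\nu=s+\frac12$. In terms of ordinary Bessel functions, the last display in the proof of Theorem 5 of Hansen (2005) reads

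$$\tilde M_{2r,s}(t)=\left(\frac2t\right)^{\nu}\sum_{k=0}^{r-1}\frac{(\nu+2k)\Gamma(\nu+k)}{k!}J_{\nu+2k}(t).\tag{3}$$

The Gaussian, Dirichlet, and trapezoid kernels have

$$\tilde G_{2r}(t)=e^{-t^2/2}\sum_{k=0}^{r-1}\frac{t^{2k}}{2^kk!},\qquad\tilde D(t)=1(|t|\le1),\qquad\tilde\lambda_2(t)=(2-|t|)^+-(1-|t|)^+.$$

We write $M_{2r,\infty}=G_{2r}$, $\mathcal K_s=\{M_{2r,s}:r\ge1\}$, and $\mathcal K=\bigcup_{0\le s\le\infty}\mathcal K_s$.

Finally, $\psi$ is the digamma function, $\zeta(k,a)=\sum_{j\ge0}(a+j)^{-k}$, erfc is the complementary error function, and $\mathcal A(y)=\int_y^\infty\mathrm{Ai}(v)\,dv$ is the integrated Airy function. Our reference for special functions is Olver et al. (2010).

## 3. LIMITING CHARACTERISTIC FUNCTIONS

For $M_{2r,s}$ with $s<\infty$, define

$$b=r+s+\tfrac12,\qquad c^2=4e^{\psi(r)+\psi(b)}.$$

For $G_{2r}$ set $b=\infty$ and $c^2=2e^{\psi(r)}$. For $D$ set $r=b=\infty$ and $c=1$. The number $c$ locates the frequency at which $\tilde K$ falls from one toward zero.

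**THEOREM 1.** *For $K\in\mathcal K\cup\{D\}$ and $-r<\operatorname{Re}z<\frac12$,*

$$-\int_0^\infty\left(\frac tc\right)^{2z}d\tilde K(t)=\Psi(z):=\prod_{j=0}^\infty\frac{1-z/(b+j)}{1+z/(r+j)}\exp\left(\frac z{r+j}+\frac z{b+j}\right).\tag{4}$$

The integral is understood as an improper one. The proof writes $\tilde M_{2r,s}$ as the integral of a single Bessel function. Such representations are known in least squares smoothing; see Wilf (1964), Lorch and Szego (1966), and Diekema and Koornwinder (2012).

We now magnify a neighborhood of $c$. Take a sequence of kernels $K_n\in\mathcal K\cup\{D\}$, numbers $L=L_n\to\infty$, and real numbers $m_n$. Define

$$F_n(x)=1-\tilde K_n\left(c\,e^{(x-m_n)/(2L)}\right),$$

$$S_n=L^2\left(\zeta(2,r)-\zeta(2,b)\right),\qquad A_n=L^3\left(\zeta(3,r)+\zeta(3,b)\right),\qquad\theta_n=(m_n,S_n,A_n).$$

For $\theta=(m,S,A)\in\mathbb R\times[0,\infty)^2$ and a standard normal variable $Z$, let

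$$F_\theta(x)=E\,\mathcal A\left(\frac{m+\sqrt S\,Z-x}{A^{1/3}}\right).$$

When $A=0$ this is read as $\Pr(m+\sqrt S\,Z<x)$.

**THEOREM 2.** *If $\theta_n\to\theta$, then $\int(F_n-F_\theta)^2e^{-px}dx\to0$ for every $p>0$, and*

$$V_n:=\int\left[(1-F_n(x))^2-1(x<0)\right]e^{x/(2L)}dx\to m-\sqrt{S/\pi}.\tag{5}$$

As we will see, a fixed $s$ forces $S=0$, whereas the Gaussian kernels force $A=0$. When $S=0<A$, the minimum of $1-F_\theta$ is about $-0.274$, corresponding to the constant 1.274 of Lorch and Szego (1955). Thus the negative lobe in Hansen's Figure 1 persists as $r\to\infty$.

The two integrals that enter the MISE have closed forms.

**THEOREM 3.** *For $p>0$,*

$$B_\theta(p):=\int F_\theta(x)^2e^{-px}dx=\frac1p\exp\left(-mp+\frac{Sp^2}2+\frac{Ap^3}3\right)\operatorname{erfc}\left(\frac p2\sqrt{S+Ap}\right).\tag{6}$$

*In addition,*

$$\int\left[(1-F_\theta(x))^2-1(x<0)\right]dx=m-\sqrt{S/\pi}.\tag{7}$$

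The variance term (7) does not involve $A$. The side lobes of the Airy shape use up exactly the variance that its gradual descent saves.

## 4. LIMITING MISE

Our condition on the density concerns the frequency $T$ at which $nu(t)$ falls through one. The density may vary with $n$, and $n$ may run along a subsequence.

**Assumption 1.** There are $T=T_n>0$ and $L=L_n\to\infty$ such that $R(f)/T\to0$ and the functions $\rho_n(x)=nu(Te^{x/(2L)})$ satisfy the following.

(i) $\rho_n(x)\to\rho(x)=|P(x)|^2e^{-x}$ locally uniformly, where $P$ is a nonzero polynomial.

(ii) $\rho_n(x)\le C(e^{-x/2}+e^{-2x})$ for some constant $C$.

(iii) $\lim_{\ell\to\infty}\limsup_n\int_{-\infty}^{-\ell}(1+\rho_n(x))^{-1}e^{x/(2L)}dx=0$.

We call the sequence *regular* if $P$ is constant.

Given bandwidths $h_n$, set $m_n=2L\ln(c/(h_nT))$, so that $\tilde K_n(h_nTe^{x/(2L)})=1-F_n(x)$.

**THEOREM 4.** *Under Assumption 1, let $K_n\in\mathcal K\cup\{D\}$ and $h_n>0$ be arbitrary.*

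(a) *If $\theta_n\to\theta$, then*

$$2L\operatorname{Regret}_n(h_n,K_n)\to\mathcal E(\theta):=\int(1+\rho)\left(F_\theta-\frac1{1+\rho}\right)^2dx\in(0,\infty).$$

(b) *If $L\operatorname{Regret}_n(h_n,K_n)$ is bounded, then $\theta_n$ is bounded.*

(c) *For the trapezoid kernel, $\operatorname{Regret}_n(\{\lambda_2\})\to\ln(4/3)$.*

Part (b) allows us to optimize without restricting $r$, $s$, or $h$ in advance.

Next we verify the assumption. For a finite mixture of $N(\mu_k,\sigma_k^2)$ densities with weights $w_k>0$, define

$$\sigma=\min_k\sigma_k,\qquad Q_0(t)=\sum_{k:\sigma_k=\sigma}w_ke^{i\mu_kt},\qquad\tau_n=\frac{\sqrt{\ln n}}\sigma,\qquad\mathcal N=\{n:|Q_0(\tau_n)|\ge\tau_n^{-1/2}\}.$$

**THEOREM 5.**

(a) *For a mixture-normal density, every sequence $n\to\infty$ has a subsequence satisfying Assumption 1 with $L\sim\ln n$ and $T\sim\tau_n$. Within $\mathcal N$ the subsequence is regular. Also, $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\ln N)$.*

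(b) *Suppose that $u$ has no zeros and $u(t)\sim Ct^\gamma e^{-at^\alpha}$ as $t\to\infty$, with $C,a,\alpha>0$. Then the full sequence is regular, with $L\sim(\alpha/2)\ln n$.*

(c) *Suppose that $|\tilde f_j|$ is regularly varying at infinity with index $-\beta_j$, where $\frac12<\beta_j\to\infty$. There are $N_j$ such that $(n_j,f_j)$ is regular, with $L=\beta_j$, whenever $n_j\ge N_j$.*

If the mixture has a single narrowest component, $\mathcal N$ contains all large $n$. This covers the normal and strongly skewed densities displayed by Hansen. Part (b) covers the stable, Student $t$, and logistic densities. Part (c) covers finitely smooth densities such as the gamma with a large shape parameter.

## 5. OPTIMAL SMOOTHNESS AND ORDER

When $\rho(x)=e^{-x}$, Theorem 3 yields the decomposition

$$\min_m\mathcal E(m,S,A)=g\left(\tfrac12\sqrt{S+A}\right)+\frac16\left(\sqrt S-\frac3{\sqrt\pi}\right)^2-\frac3{2\pi},\tag{8}$$

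where

$$g(y)=1+\tfrac43y^2+\ln\operatorname{erfc}(y).$$

Let $y_0$ and $\kappa_0$ be the minimizer and minimum of $g$ on $[0,\infty)$. Let $y_1$ and $\kappa_\infty$ be those of $g(y)+\frac23y^2-2y/\sqrt\pi$. Both minimizers are unique. Set

$$\kappa_*=\kappa_0-\frac3{2\pi},\qquad A_*=4y_0^2-\frac9\pi.$$

Call a sequence $(h_n,K_n)$ *optimal* in a class if its regret exceeds that of the class by $o(1/L)$. Our main result is the following.

**THEOREM 6.** *We have $A_*>0$ and $0<\kappa_*<\kappa_\infty<\kappa_0<1$. Along a regular sequence the following hold.*

(a) $2L\operatorname{Regret}_n(\{D\})\to1$.

(b) *If $s$ is fixed and finite, or more generally $s=o(L)$, then $2L\operatorname{Regret}_n(\mathcal K_s)\to\kappa_0$. Every optimal sequence has $2r\sim L^{3/2}/y_0$.*

(c) $2L\operatorname{Regret}_n(\mathcal K_\infty)\to\kappa_\infty$. *Every optimal sequence has $2r\sim L^2/(2y_1^2)$.*

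(d) $2L\operatorname{Regret}_n(\mathcal K)\to\kappa_*$. *Every optimal sequence has*

$$2r\sim\frac{2L^{3/2}}{\sqrt{A_*}},\qquad s\sim\frac{9L}{\pi A_*}.$$

*The optimal bandwidth satisfies $h\sim2r/T$ in* (b) *and* (d)*, and $h\sim\sqrt{2r}/T$ in* (c).

Numerically, $y_0\approx0.972$, $y_1\approx0.900$, and $A_*\approx0.913$. The limits in Theorem 6 do not depend on the subsequence, so for a normal mixture they hold along all of $\mathcal N$. Table 1 collects them.

**TABLE 1.** Optimal kernels for mixture-normal densities, $n\to\infty$ in $\mathcal N$

| Class | Limit of $2\ln n\cdot\operatorname{Regret}_n$ | Order $2r$ | Smoothness $s$ |
|---|---|---|---|
| Trapezoid | $\infty$ | $\infty$ | |
| Dirichlet | 1 | $\infty$ | |
| Polynomial, fixed $s$ | 0.4833 | $1.03(\ln n)^{3/2}$ | any |
| Gaussian | 0.0104 | $0.617(\ln n)^2$ | $\infty$ |
| Polynomial, best $s$ | 0.0059 | $2.09(\ln n)^{3/2}$ | $3.14\ln n$ |

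Three features stand out. First, the uniform, Epanechnikov, and $s=8$ families share the same constant, and freeing $s$ lowers it by exactly $3/(2\pi)$. This does not conflict with Hansen's findings, which concern bounded orders.

Second, the optimal polynomial bandwidth diverges, as $h\sim2.09\,\sigma\ln n$. The increasing resolution of the estimator comes entirely from the order.

Third, by Theorem 5(c) the ranking also holds for finitely smooth densities with large $\beta$. For these, the gain from optimizing $s$ does not vanish as $n\to\infty$. It is approximately $3/(4\pi\beta)$ in log MISE.

Outside $\mathcal N$, a zero of $\tilde f$ may lie near $T$, and we do not evaluate the constants there. The rates, however, have no exceptions.

**THEOREM 7.** *Fix any mixture-normal density and any finite $s$, and let $n\to\infty$ through all integers. The regrets of $\{D\}$, $\mathcal K_s$, $\mathcal K_\infty$, and $\mathcal K$ have exact order $1/\ln n$. The regret of $\{D\}$ eventually exceeds each of the others by at least a positive multiple of $1/\ln n$. Optimal sequences have $r\asymp(\ln n)^{3/2}$ in $\mathcal K_s$ and $r\asymp(\ln n)^2$ in $\mathcal K_\infty$.*

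## 6. CONCLUSION

The polynomial and Gaussian kernels share the Dirichlet limit, but their characteristic functions approach it through different shapes. Fixed smoothness gives an Airy shape, infinite smoothness gives a normal shape, and the best member of the family is a convolution of the two. Its smoothness grows as $\ln n$ and its order as $(\ln n)^{3/2}$.

These comparisons use infeasible tuning. We have not determined how much of the gain can be retained when $r$, $s$, and $h$ are chosen from the data.

## APPENDIX: Proofs

Throughout, $\varepsilon=1/(2L)$, and $C$ denotes a constant that may change between lines.

**Proof of Theorem 1.** The case $K=D$ is immediate. For $s<\infty$, let $\mu=\nu+2k$. The recurrences $2J_\mu'=J_{\mu-1}-J_{\mu+1}$ and $2\mu J_\mu/t=J_{\mu-1}+J_{\mu+1}$ give

$$\mu\,(t^{-\nu}J_\mu)'=t^{-\nu}\left(kJ_{\mu-1}-(\nu+k)J_{\mu+1}\right).$$

The derivative of (3) therefore telescopes to

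$$\tilde M_{2r,s}'(t)=-\frac{\Gamma(b)}{\Gamma(r)}\left(\frac2t\right)^\nu J_{\nu+2r-1}(t).\tag{A.1}$$

Weber's integral (Olver et al., 2010, 10.22.43) is

$$\int_0^\infty\left(\frac t2\right)^aJ_\mu(t)\,dt=\frac{\Gamma((\mu+1+a)/2)}{\Gamma((\mu+1-a)/2)},\qquad-\mu-1<\operatorname{Re}a<\tfrac12.$$

Hence

$$-\int_0^\infty t^{2z}d\tilde M_{2r,s}(t)=4^z\frac{\Gamma(r+z)\Gamma(b)}{\Gamma(r)\Gamma(b-z)}.$$

Similarly, $\tilde G_{2r}'(t)=-t(t^2/2)^{r-1}e^{-t^2/2}/\Gamma(r)$, and the corresponding integral is $2^z\Gamma(r+z)/\Gamma(r)$. In both cases (4) follows from the Weierstrass product

$$\frac{\Gamma(a+z)}{\Gamma(a)}=e^{z\psi(a)}\prod_{j\ge0}\frac{e^{z/(a+j)}}{1+z/(a+j)}.\qquad\blacksquare$$

**Proof of Theorem 2.** Define

$$\Lambda_n(p)=e^{-m_np}\Psi(-Lp),\qquad\Lambda_\theta(p)=\exp\left(-mp+Sp^2/2+Ap^3/3\right).$$

For each $K\in\mathcal K$, we have $1-\tilde K=O(t^{2r})$ at zero, and both $\tilde K$ and $\tilde K'$ are $O(1/t)$ at infinity. Theorem 1 says that $\int e^{-px}dF_n=\Lambda_n(p)$. Integrating by parts,

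$$\int F_ne^{-px}dx=\frac{\Lambda_n(p)}p\quad(0<\operatorname{Re}p<r/L),\qquad\int(1-F_n)e^{-px}dx=-\frac{\Lambda_n(p)}p\quad(-\varepsilon<\operatorname{Re}p<0).\tag{A.2}$$

The integrands lie in $L^1\cap L^2$, and (A.2) also holds for $D$.

The function $\mathcal A$ is bounded and decays faster than any exponential at $+\infty$. Moreover, $\int e^{py}\mathrm{Ai}(y)\,dy=e^{p^3/3}$ for $\operatorname{Re}p>0$ (Olver et al., 2010, 9.10.13). Thus $F_\theta e^{-px}\in L^1\cap L^2$ and

$$\int F_\theta e^{-px}dx=\Lambda_\theta(p)/p,\qquad\operatorname{Re}p>0.\tag{A.3}$$

We need two consequences of (4). First, for $-r<a\le\frac14$,

$$\frac{|\Psi(a+iy)|^2}{\Psi(a)^2}=\prod_{j\ge0}\frac{1+y^2/(b+j-a)^2}{1+y^2/(r+j+a)^2}.\tag{A.4}$$

Because $b-a\ge r+a$, this is at most one and nonincreasing in $|y|$.

Second, for $L|p|<r$,

$$\ln\Psi(-Lp)=\sum_{k\ge2}\frac{(Lp)^k}k\left(\zeta(k,r)-(-1)^k\zeta(k,b)\right).$$

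The terms with $k\ge4$ are bounded in total by $A_n\sum_{k\ge4}|p|^k(L/r)^{k-3}$. Comparison with an integral gives

$$L^3/(2r^2)\le A_n\le3L^3/r^2.\tag{A.5}$$

If $A_n$ is bounded, it follows that $L/r\to0$ and that, locally uniformly in complex $p$,

$$\ln\Lambda_n(p)=-m_np+S_np^2/2+A_np^3/3+o(1)|p|^4.\tag{A.6}$$

Now let $\theta_n\to\theta$ and $p>0$. By Plancherel's theorem,

$$\int(F_n-F_\theta)^2e^{-px}dx=\frac1{2\pi}\int\frac{|\Lambda_n(p/2+i\xi)-\Lambda_\theta(p/2+i\xi)|^2}{p^2/4+\xi^2}\,d\xi.$$

The numerator tends to zero by (A.6) and is uniformly bounded by (A.4). This proves the first claim.

For (5), put $\chi_n(\xi)=|\Lambda_n(-\varepsilon/2+i\xi)|^2/\Lambda_n(-\varepsilon/2)^2$. Plancherel's theorem and the second part of (A.2) give

$$V_n=\frac{\Lambda_n(-\varepsilon/2)^2-1}\varepsilon-\frac{\Lambda_n(-\varepsilon/2)^2}{2\pi}\int\frac{1-\chi_n(\xi)}{\varepsilon^2/4+\xi^2}\,d\xi.$$

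By (A.6), $\Lambda_n(-\varepsilon/2)^2=1+m_n\varepsilon+O(\varepsilon^2)$ and $\chi_n(\xi)\to e^{-S\xi^2}$. By (A.4) with $a=\frac14$,

$$0\le1-\chi_n(\xi)\le-\ln\chi_n(\xi)\le L^2\xi^2\left(\zeta(2,r+\tfrac14)-\zeta(2,b-\tfrac14)\right)\le S_n\xi^2.$$

The integrand is therefore at most $\min(S_n,\xi^{-2})$. Dominated convergence yields

$$V_n\to m-\frac1{2\pi}\int\frac{1-e^{-S\xi^2}}{\xi^2}\,d\xi=m-\sqrt{S/\pi}.\qquad\blacksquare$$

**Proof of Theorem 3.** By (A.3) and Plancherel's theorem,

$$B_\theta(p)=\exp\left(-mp+\frac{Sp^2}4+\frac{Ap^3}{12}\right)\frac1{2\pi}\int\frac{e^{-(S+Ap)\xi^2}}{p^2/4+\xi^2}\,d\xi.$$

Equation (6) follows from the identity (Olver et al., 2010, 7.7.1)

$$\frac1{2\pi}\int\frac{e^{-v\xi^2}}{a^2+\xi^2}\,d\xi=\frac{e^{a^2v}\operatorname{erfc}(a\sqrt v)}{2a}.$$

The integrand in (7) equals $F_\theta^2-2F_\theta+1(x\ge0)$. Its integral against $e^{-px}$ is $B_\theta(p)-2\Lambda_\theta(p)/p+1/p$, which tends to $m-\sqrt{S/\pi}$ as $p\downarrow0$. We may pass to the limit under the integral, by monotone convergence on $x>0$ and dominated convergence on $x<0$. ■

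**Proof of Theorem 4.** Under $t=Te^{\varepsilon x}$ we have $dt=\varepsilon Te^{\varepsilon x}dx$. Conditions (iii) and (ii) give

$$\int_0^T\frac{dt}{1+nu}=O(T/L),\qquad\int_T^\infty nu\,dt=O(T/L).\tag{A.7}$$

Also $0\le1-W_n\le2/(1+nu)$, $W_n\le nu$, and $\int_0^\infty u=\pi R(f)=o(T)$. Hence $\pi n\,MISE_n^0\sim T$.

Let $v_n=1+(1-1/n)\rho_n$ and $F_n^0=(1-\rho_n/n)/v_n$. By (2),

$$\operatorname{Regret}_n(h_n,K_n)=\ln\left(1+(1+o(1))\varepsilon\Delta_n\right),\qquad\Delta_n=\int v_n(F_n-F_n^0)^2e^{\varepsilon x}dx,\tag{A.8}$$

where the $o(1)$ term does not depend on the kernel or bandwidth.

*Part (a).* Expanding the square,

$$\Delta_n=\left(1-\frac1n\right)\int\rho_nF_n^2e^{\varepsilon x}dx+V_n+\frac2n\int\rho_nF_ne^{\varepsilon x}dx+\int\left[\frac{(1-\rho_n/n)^2}{v_n}-1(x>0)\right]e^{\varepsilon x}dx.$$

For large $n$, $\rho_ne^{\varepsilon x}\le C(e^{-x/4}+e^{-2x})$. Theorem 2 and dominated convergence show that the first term tends to $\int\rho F_\theta^2$. The limit of the second is (5).

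For each $a>0$, Theorem 2 and the Cauchy–Schwarz inequality on each half-line show that $\int|F_n|e^{-ax}dx$ is bounded for large $n$. So the third term is $O(1/n)$.

In the fourth term, the absolute value of the bracket is at most $2\rho_n$ for $x>0$ and $2/(1+\rho_n)$ for $x<0$. Conditions (i)–(iii) allow passage to the limit. Thus $\Delta_n$ tends to

$$\int\rho F_\theta^2\,dx+m-\sqrt{S/\pi}+\int\left[\frac1{1+\rho}-1(x>0)\right]dx=\mathcal E(\theta),\tag{A.9}$$

where the equality follows from the same expansion and (7).

Finally, $B_\theta(3)<\infty$, whereas $\int(1+\rho)^{-2}e^{-3x}dx=\infty$. So $F_\theta$ is not almost everywhere equal to $1/(1+\rho)$, and $\mathcal E(\theta)>0$.

*Part (b).* By (A.8), $\Delta_n$ is bounded. Suppose that $\theta_n$ is not. Pass to a subsequence on which $m_n$, $S_n$, and $A_n$ have limits in the extended reals, at least one of them infinite.

Since $v_n\ge1$ and $F_n^0\to1/(1+\rho)$ locally uniformly, we may also assume that $F_n$ converges weakly in $L^2$ on every bounded interval. By lower semicontinuity, the limit $F$ satisfies $\int(F-1/(1+\rho))^2<\infty$. The function $1/(1+\rho)$ tends to 0 at $-\infty$ and to 1 at $+\infty$, so $F$ is not constant. Hence there is a real, smooth, compactly supported $\eta$ with

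$$\int\eta\,dF_n=-\int\eta'F_n\,dx\to-\int\eta'F\,dx\ne0.\tag{A.10}$$

On the other hand,

$$\int\eta\,dF_n=\frac1{2\pi}\int\tilde\eta(\xi)\Lambda_n(i\xi)\,d\xi.\tag{A.11}$$

To see this, apply Parseval's formula to $\eta e^{px}$ and the finite signed measure $e^{-px}dF_n$ for small $p>0$. Then let $p\downarrow0$, using (A.4) for domination.

We show that (A.11) tends to zero, contradicting (A.10). Because $|\Lambda_n(i\xi)|\le1$, and by conjugate symmetry, it suffices to treat the integral over a compact interval $I\subset(0,\infty)$.

Suppose first that $A_n\to\infty$, so that $r^2/L^3\to0$ by (A.5). From (4), $\Lambda_n(i\xi)=|\Lambda_n(i\xi)|e^{-i\vartheta_n(\xi)}$ with

$$\vartheta_n(\xi)=m_n\xi+\sum_a\left(\frac{L\xi}a-\arctan\frac{L\xi}a\right),$$

where $a$ runs over all $r+j$ and $b+j$. For $a\ge1$ and $v\in[a,a+1]$, we have $v/(v^2+y^2)^2\le2a/(a^2+y^2)^2$. Keeping only the terms $a=r+j$,

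$$\vartheta_n''(\xi)=\sum_a\frac{2aL^3\xi}{(a^2+L^2\xi^2)^2}\ge L^3\xi\int_r^\infty\frac{v\,dv}{(v^2+L^2\xi^2)^2}=\frac{L^3\xi}{2(r^2+L^2\xi^2)}.$$

This diverges uniformly on $I$. Van der Corput's lemma (Stein, 1993, Ch. VIII, Sect. 1.2) states that

$$\left|\int_Ie^{-i\vartheta}\omega\right|\le C\left(\min_I|\vartheta''|\right)^{-1/2}\left(\sup_I|\omega|+\int_I|\omega'|\right).$$

Take $\omega=\tilde\eta(\xi)|\Lambda_n(i\xi)|$. Its supremum and variation are uniformly bounded, by the monotonicity in (A.4). So the integral over $I$ tends to zero.

Suppose instead that $A_n$ has a finite limit, so that (A.6) applies. If $S_n\to\infty$, then $\Lambda_n(i\xi)\to0$ on $I$. Otherwise $|m_n|\to\infty$ while $e^{im_n\xi}\Lambda_n(i\xi)$ converges uniformly on $I$, and the Riemann–Lebesgue lemma applies.

*Part (c).* The variance part of (1) is $4/(3h)+o(T)$, uniformly in $h$. For $h=1/T$ the bias part is $O(T/L)$ by (A.7), which gives the upper bound.

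For the lower bound fix $0<\delta<1$. If $hT\le1+2\delta$, the variance part is at least $4T/(3+6\delta)-o(T)$. Otherwise $1-\tilde\lambda_2(ht)\ge\delta$ on $I=[T(1+\delta)/(1+2\delta),T]$. By the Cauchy–Schwarz inequality and (A.7),

$$\int_I(1+nu)\,dt\ge|I|^2\Big/\int_I\frac{dt}{1+nu}\ge TL/C.$$

The bias part divided by $T$ then diverges, uniformly over such $h$. Let $\delta\downarrow0$. ■

**Proof of Theorem 5.** We use the following estimate (Carbery, Christ, and Wright, 1999, Sect. 2). If a real function satisfies $|\omega^{(k)}|\ge1$ on an interval, with $k\ge1$, then the subset where $|\omega|\le\delta$ has measure at most $C_k\delta^{1/k}$.

Now let $\omega$ be complex valued on an interval of length at most one, and let $d\ge1$. Suppose that $\sum_{k\le d}|\omega^{(k)}|\ge1/C$ and $\sum_{k\le d+1}|\omega^{(k)}|\le C$ throughout. Then

$$|\{|\omega|\le\delta\}|\le C'\delta^{1/d},\tag{A.12}$$

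with $C'$ depending only on $C$ and $d$. Indeed, the interval splits into a bounded number of pieces, on each of which the real or imaginary part of some $\omega^{(k)}$, $k\le d$, is bounded away from zero.

*Part (a).* Merge identical components and let $Q(t)=e^{\sigma^2t^2/2}\tilde f(t)$. Every derivative of $Q$ is bounded. The difference $Q-Q_0$ and its derivatives decay faster than any power of $t$.

For some $d\ge1$, the sum $\sum_{k\le d}|Q_0^{(k)}|$ is bounded away from zero, because the Vandermonde matrix of the distinct frequencies in $Q_0$ is invertible. The same then holds for $Q$ at large $t$. Since $Q$ is analytic and not identically zero, it holds for $Q$ on all of $[0,\infty)$ after increasing $d$. Consequently

$$|Q^{(d+1)}(t)|\le C\sum_{k\le d}|Q^{(k)}(t)|,\qquad t\ge0.\tag{A.13}$$

Define

$$N(T)=\sum_{k\le d}10^k(2\sigma^2T)^{-k}|Q^{(k)}(T)|.$$

This is continuous, with $T^{-d}/C\le N(T)\le C$ for $T\ge1$. For large $n$, choose $T\ge1$ with $ne^{-\sigma^2T^2}N(T)^2=1$ and put $L=\sigma^2T^2$. Then $L=\ln n+O(\ln\ln n)$ and $T-\tau_n=O(\tau_n^{-1}\ln\tau_n)$.

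For $t=Te^{\varepsilon x}$, let $y=2\sigma^2T(t-T)=2L(e^{\varepsilon x}-1)$ and $Q_n(y)=Q(t)/N(T)$. Then $y>-2L$, $y\ge x$, $dy=e^{\varepsilon x}dx$, and

$$\rho_n(x)=e^{-y-y^2/(4L)}|Q_n(y)|^2.\tag{A.14}$$

Let $Y_n=\sum_{k\le d}10^k|Q_n^{(k)}|$, so that $Y_n(0)=1$. By (A.13), $|Q_n^{(d+1)}|\le CY_n/T$. Thus for large $n$ we have $|Y_n'|\le(1/10+C/T)Y_n\le Y_n/8$ almost everywhere, and so

$$e^{-|y|/8}\le Y_n(y)\le e^{|y|/8}.\tag{A.15}$$

By the Arzelà–Ascoli theorem, a subsequence of $Q_n$ converges locally uniformly together with its first $d$ derivatives. The limit $P$ is a polynomial because $Q_n^{(d+1)}\to0$ locally uniformly, and it is nonzero because $Y_n(0)=1$. This gives (i).

Equations (A.14) and (A.15) give $\rho_n\le e^{-3x/4}$ for $x>0$ and $\rho_n\le e^{-5x/4}$ for $x<0$. This gives (ii).

For (iii), take $y\in[-j-1,-j]\cap(-2L,0]$, where $j\ge0$ is an integer. Apply (A.12) to $Q_n/Y_n(-j)$ with $\delta=e^{-j/16}$. Outside a set of measure $Ce^{-j/(16d)}$, we obtain $|Q_n|\ge e^{-3j/16}$. Since $-y-y^2/(4L)\ge|y|/2$, at these points $\rho_n\ge e^{j/8}$. The integral of $(1+\rho_n)^{-1}dy$ over the interval is thus at most $Ce^{-j/(16d)}$. Summing over $j$ gives (iii).

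For $n\in\mathcal N$, we have $|Q(T)|\ge\tau_n^{-1/2}-O(\tau_n^{-1}\ln\tau_n)$. Hence $|Q_n^{(k)}(0)|\le C/(T|Q(T)|)\to0$ for $1\le k\le d$, and $P$ is constant.

Finally, let $\mathcal Z=\{t>0:|Q_0(t)|<2t^{-1/2}\}$. By (A.12), $|\mathcal Z\cap[j,j+1]|\to0$ as $j\to\infty$. For large $n\notin\mathcal N$, the interval $[\tau_n,\tau_{n+1}]$ has length $O(1/n)$ and so lies in $\mathcal Z$. Since $1/n\le2\sigma^2(\tau_{n+1}^2-\tau_n^2)$,

$$\sum_{n\le N,\,n\notin\mathcal N}\frac1n\le C+4\sigma^2\int_{\mathcal Z\cap[0,\tau_{N+1}]}t\,dt=o(\ln N).$$

*Part (b).* Write $u(t)=q(t)(1+t)^\gamma e^{-at^\alpha}$, where $q$ converges at infinity and lies between positive constants. Choose $T$ with $nu(T)=1$, and put $L=\alpha aT^\alpha/2\sim(\alpha/2)\ln n$. With $t=Te^{\varepsilon x}$,

$$\rho_n(x)=\frac{q(t)}{q(T)}\left(\frac{1+t}{1+T}\right)^\gamma\exp\left(-\frac{e^{\alpha\varepsilon x}-1}{\alpha\varepsilon}\right).$$

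The middle factor lies between $e^{-|\gamma|\varepsilon|x|}$ and $e^{|\gamma|\varepsilon|x|}$. The last factor is at most $e^{-x}$ and converges to it locally uniformly. This gives (i) and (ii) with $P=1$.

For some $\delta>0$ and large $n$, we have $\rho_n\ge e^{\delta|x|}/C$ when $T/2\le t\le T$, and $\rho_n\ge e^{\delta L}$ when $t\le T/2$. The latter range contributes at most $2Le^{-\delta L}$ to the integral in (iii), and (iii) follows.

*Part (c).* Fix $f$ with index $-\beta$, put $L=\beta$, and choose $T\to\infty$ with $nu(T)=1$. The uniform convergence theorem and Potter's bounds (Bingham, Goldie, and Teugels, 1987, Thms. 1.5.2 and 1.5.6) give two facts. First, $\rho_n\to e^{-x}$ locally uniformly. Second, for some $t_0>0$ and all $t,T\ge t_0$,

$$\tfrac12e^{-x-|x|/2}\le\rho_n(x)\le2e^{-x+|x|/2}.$$

Since $n=T^{2\beta+o(1)}$, for $t<t_0$ and large $n$ we have $\rho_n\le n\le(T/t_0)^{4\beta}\le e^{-2x}$. This range contributes at most $2\beta t_0/T$ to the integral in (iii).

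For $f=f_j$, choose $N_j\ge j$ so that these bounds hold for all $n\ge N_j$, and so that $R(f)/T$, $2\beta t_0/T$, and $\sup_{|x|\le j}|\rho_n-e^{-x}|$ are then all below $1/j$. ■

**Proof of Theorem 6.** We first identify the possible finite limits of $\theta_n$ in each class. The bandwidth makes $m_n$ arbitrary. For the other coordinates, note that

$$S_n=2L^2\int_r^b\zeta(3,a)\,da.\tag{A.16}$$

In particular, when $b\sim r\to\infty$,

$$A_n\sim L^3/r^2,\qquad S_n\sim(s+\tfrac12)L^2/r^2.\tag{A.17}$$

For $D$ we have $S=A=0$. In $\mathcal K_s$ with $s=o(L)$, (A.16) gives $S_n\le(2s+1)A_n/L$, so $S=0$. Every $A>0$ is attained, by (A.17).

In $\mathcal K_\infty$ we have $S_n\ge L^2/r$ and $A_n\le(L/r)S_n$, so $A=0$. Every $S>0$ is attained by $r\sim L^2/S$. In both classes $S=A=0$ is attained by $r=\lceil L^3\rceil$.

In $\mathcal K$, every pair $S,A>0$ is also attained, by $r\sim(L^3/A)^{1/2}$ and $s\sim SL/A$.

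Let $\Theta$ be the set of limits for a given class. By Theorem 4(a), the limit superior of $2L$ times the regret of the class is at most $\inf_\Theta\mathcal E$. By Theorem 4(b), an optimal sequence has bounded $\theta_n$. Applying Theorem 4(a) to its convergent subsequences gives the following conclusion, for any $P$:

$$2L\operatorname{Regret}_n\to\min_\Theta\mathcal E,\quad\text{and every limit point of an optimal }\theta_n\text{ minimizes }\mathcal E\text{ on }\Theta.\tag{A.18}$$

Now let $P$ be constant. Translating $x$ and $m$ in $\mathcal E$, we may take $\rho=e^{-x}$. The last integral in (A.9) then vanishes by symmetry, so

$$\mathcal E(\theta)=e^{-m}B_{(0,S,A)}(1)+m-\sqrt{S/\pi}.$$

By (6), its minimum over $m$ is

$$1+\frac S2+\frac A3+\ln\operatorname{erfc}\left(\tfrac12\sqrt{S+A}\right)-\sqrt{S/\pi}.$$

Writing $S/2+A/3=(S+A)/3+S/6$ and completing the square in $\sqrt S$ gives (8).

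For $y>0$ define

$$H(y)=\sqrt\pi\,ye^{y^2}\operatorname{erfc}(y)=\int_0^\infty e^{-v-v^2/(4y^2)}dv.$$

This increases strictly from 0 to 1, and $g'(y)=2y(4/3-1/H(y))$. So $g$ has a unique minimizer $y_0$, determined by $H(y_0)=3/4$, and $\kappa_0<g(0)=1$.

The tabulated bounds $\operatorname{erfc}(0.9)<0.204$ and $\operatorname{erfc}(1)>0.157$ give $H(0.9)<0.74$ and $H(1)>0.755$. Hence

$$\frac3{2\sqrt\pi}<0.9<y_0<1<\frac3{\sqrt\pi}.$$

In particular $A_*>0$. Both nonconstant terms of (8) can therefore be minimized at once. The unique minimizer over $[0,\infty)^2$ is $(S,A)=(9/\pi,A_*)$, with value $\kappa_*$. This value is positive by Theorem 4(a).

On the edge $S=0$, (8) equals $g(\sqrt A/2)$, with unique minimizer $A=4y_0^2$ and value $\kappa_0$.

On the edge $A=0$, with $S=4y^2$, (8) equals

$$g(y)+\tfrac23y^2-\frac{2y}{\sqrt\pi}=1+y^2-\frac{2y}{\sqrt\pi}+\ln\left(\frac2{\sqrt\pi}\int_0^\infty e^{-2yv-v^2}dv\right).$$

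The logarithm is convex by Hölder's inequality, so this function is strictly convex and diverges at infinity. Its derivative at zero is negative, so it has a unique minimizer $y_1>0$. Its value at $y_0$ is $\kappa_0+\frac23y_0(y_0-3/\sqrt\pi)<\kappa_0$, whence $\kappa_\infty<\kappa_0$. Since the global minimizer has $A>0$, we also have $\kappa_*<\kappa_\infty$.

Now (A.18) gives all four limits and the orders in (b) and (c).

In (d), $A_n\to A_*>0$, so $r\asymp L^{3/2}$ by (A.5). If $b\ge(1+\delta)r$ along a subsequence, (A.16) would give $S_n\ge\delta L^2/((1+\delta)r)\to\infty$, which is impossible. Thus $b\sim r$, and in particular $s$ is eventually finite. Equation (A.17) gives the stated $r$ and $s$.

Finally, $h=(c/T)e^{-\varepsilon m_n}\sim c/T$, and $e^{\psi(a)}\sim a$ as $a\to\infty$. This gives the bandwidths. ■

**Proof of Theorem 7.** By Theorem 5(a), it suffices to argue along a subsequence satisfying Assumption 1 with some polynomial $P$. The first assertion follows from (A.18), because each minimum there is finite and positive.

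For the remaining assertions, we show that the minimum of $\mathcal E(m,0,0)$ can be strictly lowered by taking either $S>0$ or $A>0$.

By (A.9), $\mathcal E(m,0,0)$ equals $\int_m^\infty\rho+m$ plus a constant. It diverges as $m\to\pm\infty$. Let $m$ be a global minimizer. Then $\rho(m)=1$, and

$$U(y):=\int_0^y(1-\rho(m+v))\,dv\ge0\qquad\text{for }y\ge0.$$

Also $U(y)=O(y^2)$ at zero and $U(y)\sim y$ at infinity.

Write $|P(x)|^2=\sum_ka_kx^k$, and for a function $\omega$ of $p$ define $\mathcal L\omega=\sum_ka_k(-1)^k\omega^{(k)}(1)$. Then $\mathcal Le^{-px}=\rho(x)$ and $\mathcal LB_\theta=\int\rho F_\theta^2$. By (6), as $S\downarrow0$ and $A\downarrow0$,

$$B_{(m,S,0)}(p)=\frac{e^{-mp}}p-\sqrt{\frac S\pi}\,e^{-mp}+O(S),$$

$$B_{(m,0,A)}(p)=\frac{e^{-mp}}p-\sqrt{\frac A\pi}\,p^{1/2}e^{-mp}+O(A).$$

These expansions hold uniformly in a complex neighborhood of $p=1$, so they may be differentiated. The first, together with (A.9), gives

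$$\mathcal E(m,S,0)-\mathcal E(m,0,0)=-2\sqrt{S/\pi}+O(S).$$

For the second, use $p^{1/2}=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-py})y^{-3/2}dy$ and integrate by parts:

$$\mathcal L\left(p^{1/2}e^{-mp}\right)=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-\rho(m+y)}{y^{3/2}}\,dy=\frac3{4\sqrt\pi}\int_0^\infty\frac{U(y)}{y^{5/2}}\,dy>0.$$

Hence $\mathcal E(m,0,A)<\mathcal E(m,0,0)$ for small $A>0$.

By (A.18), the limiting constants for $\mathcal K_s$ and $\mathcal K_\infty$, and hence for $\mathcal K$, are strictly below that for $D$. Moreover, every limit point of an optimal sequence has $0<A<\infty$ in $\mathcal K_s$ and $0<S<\infty$ in $\mathcal K_\infty$. The first gives $r\asymp L^{3/2}$ by (A.5). The second gives $r\asymp L^2$, because there $L^2/r\le S_n\le2L^2/r$. ■
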